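# Voting Power and the Number of Balancing Prices in a Congested Ride-sourcing Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spatial price vectors balance a ride-sourcing market in the congested network model of Afifah and Guo, where matching has increasing returns. The answer is governed by a weighted voting game: the locations are the voters, their traveler volumes are the weights, and the fleet size is the quota. On any network, prices that serve and balance every location exist for all values of locational attractiveness if and only if no location is a dummy voter. For almost all values, the number of such price vectors is at least the Banzhaf swing count of the smallest location. This bound is attained on every network, and with $n$ locations it can be of order $2^n/\sqrt n$. We also find the exact number of equilibria in two regimes. When one location is sufficiently unattractive, it is the swing count of that location. When matching is sufficiently fast but not instantaneous, it is the number of winning coalitions.

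*Keywords:* ride-sourcing, spatial pricing, matching time, multiple equilibria, Banzhaf index, Morse theory

## 1. Introduction

A transportation network company (TNC) uses spatial prices to bring driver supply and rider demand into line at each location. Afifah and Guo (2020) model this task with logit relocation by drivers, logit mode choice by riders, and Wardrop routing on a congested network. Without matching time, exactly one price vector balances the market. With matching time, they observe that a location with no drivers attracts no riders, and conversely. They set the resulting trivial equilibria aside and search numerically for a nontrivial one.

This leaves open whether such a search has anything to find, and how many different answers it could return. Every balancing price vector has zero imbalance, so the TNC's objective cannot distinguish among them. Yet they may distribute service very differently. The usual fixed-point arguments do not settle either question, because increasing returns push a thinly served location toward the boundary of the feasible set.

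In this paper, we answer both questions with a quantity that depends only on the fleet size and the traveler volumes. Call a set of locations *winning* if it has at least as many travelers as there are drivers. The *swing count* of a location is the number of winning sets that stop winning when it is removed. This is the measure of voting power of Banzhaf (1965). We make three contributions. First, the smallest swing count is a generic lower bound on the number of balancing price vectors, and its positivity guarantees existence. Second, both statements are sharp on every network, because making one location unattractive enough leaves exactly as many equilibria as it has swings. Third, uniqueness without matching time does not survive a small matching time: there is then exactly one equilibrium for each winning set.

Section 2 discusses earlier work. Section 3 describes the model, and Section 4 states the results. Section 5 gives examples, and Section 6 discusses limitations and open questions. Proofs are collected in Appendix A.

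## 2. Literature Review

Spatial pricing has been studied by Bimpikis et al. (2019), Li et al. (2020) and Yu and Ma (2023), among others. Our starting point is Afifah and Guo (2020), who build on the combined distribution and assignment (CDA) model of Evans (1976). Their existence and uniqueness theorem covers the case without matching time. With matching time, they give an approximation scheme, but no condition for the existence or uniqueness of an equilibrium serving every location.

That increasing returns in matching can create several equilibria goes back to Diamond (1982). Yang et al. (2010) and Yang and Yang (2011) analyze taxi equilibria with meeting functions. Li et al. (2025) and Gao et al. (2026) exhibit multiple equilibria in ride-hailing models with one region and two nodes, respectively. The closest spatial analysis is that of Ghili and Kumar (2021). At fixed uniform prices, their model of economies of density has at most one equilibrium for each set of served regions. However, it has no road congestion, and prices are not required to balance the market.

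Another line of work counts equilibria by topological methods. Dierker (1972) shows that a regular exchange economy has an odd number of equilibria, and Ouazad (2024) enumerates equilibria of spatial choice models by homotopy. Morse theory gives stronger lower bounds when a potential exists, as in the study of power networks by Baillieul and Byrnes (1982). Betti numbers that count subsets below a weight threshold occur for polygon spaces (Farber and Schütz, 2007). Pakianathan and Winfree (2011) show that the losing coalitions of a weighted voting game form a bouquet of spheres, indexed by the coalitions for which the lightest voter is decisive. We use their argument in Lemma 3.

To our knowledge, voting power has not previously been connected to the number of market equilibria. The connection gives both an exact existence criterion and a sharp multiplicity bound, for any number of locations and any congested network.

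## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

We use the model in Section 3.3 of Afifah and Guo (2020). A finite directed network has driver origins $\mathcal R$ and rider locations $\mathcal S=\{1,\dots,n\}$, with $n\ge2$. Every location is reachable from every origin. Link travel times $t_a(\cdot)$ are nonnegative, nondecreasing and continuously differentiable on $[0,\infty)$. All traffic other than relocating drivers has fixed origin-destination demands, since a traveler who does not request a ride drives instead. All vehicles choose routes according to Wardrop's principle.

Origin $r$ has $Q_r>0$ drivers, and $Q=\sum_rQ_r$. Location $s$ has $D_s>0$ travelers, and we write $D(C)=\sum_{s\in C}D_s$. We number the locations so that $D_1\ge\dots\ge D_n$. We assume $Q<D(\mathcal S)$, since otherwise balance is impossible.

### 3.2. Mathematical Modeling

Let $f_{D,s}$ and $f_{R,s}$ be the driver and rider flows at $s$. The two waiting times are

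$$t_{D,s}=a_0f_{D,s}^{a_1}f_{R,s}^{a_2},\qquad t_{R,s}=a_0f_{R,s}^{a_1}f_{D,s}^{a_2}.\tag{1}$$

We assume $a_0>0$ and increasing returns, that is, $\theta:=-(a_1+a_2)>0$. The fit of Afifah and Guo gives $a_0=6.29$ and $\theta=0.16$. Drivers and riders choose according to

$$q_{rs}=Q_r\frac{e^{y_s-\beta_1t_{rs}}}{\sum_ke^{y_k-\beta_1t_{rk}}},\qquad y_s=\beta_{0,s}-\beta_1t_{D,s}+\beta_2\rho_s,\tag{2}$$

$$\ln\frac{f_{R,s}}{D_s-f_{R,s}}=\beta'_{0,s}-\beta'_1t_{R,s}-\beta'_2\rho_s,\tag{3}$$

where:

- $\rho_s\in\mathbb R$ is the price at $s$;
- $q_{rs}$ is the relocation flow, so that $f_{D,s}=\sum_rq_{rs}$;
- $t_{rs}$ is the equilibrium travel time from $r$ to $s$;
- $\beta_{0,s},\beta'_{0,s}\in\mathbb R$ and $\beta_1,\beta_2,\beta_1',\beta_2'>0$ are utility coefficients.

**Definition 1** (equilibrium). *An equilibrium is a pair $(\rho,x)$ for which (1)–(3) and Wardrop's principle hold with $f_{D,s}=f_{R,s}=x_s>0$ at every location. We then call $\rho$ a balancing price vector.*

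### 3.3. The Fleet Game

**Definition 2** (fleet game). *A coalition $C\subseteq\mathcal S$ is winning if $D(C)\ge Q$, and losing otherwise. A swing for $j$ is a winning coalition $C\ni j$ such that $C\setminus\{j\}$ is losing. Let $\eta_j$ be the number of swings for $j$, and $W$ the number of winning coalitions. Location $j$ is a dummy if $\eta_j=0$.*

A swing for $n$ that contains $j$ is also a swing for $j$. One that does not contain $j$ becomes a swing for $j$ when $n$ is replaced by $j$. This map is injective, so $\eta_n=\min_j\eta_j$.

## 4. Solution Approach

### 4.1. Reduction to Critical Points

Define

$$\Delta=\Big\{x>0:\sum_sx_s=Q\Big\},\qquad X=\{x\in\Delta:x_s<D_s\ \forall s\},\qquad E=\Big\{d:\sum_sd_s=0\Big\}.$$

Gradients of functions on $\Delta$ are taken in $E$. The network enters the problem only through

$$H(x)=\min\Big\{\beta_1\sum_a\int_0^{v_a}t_a(u)\,du+\sum_{r,s}q_{rs}\ln\frac{q_{rs}}{x_s}\Big\}.\tag{4}$$

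The minimum is over flows on simple paths that carry the fixed demands and satisfy $\sum_sq_{rs}=Q_r$ and $\sum_rq_{rs}=x_s$. Here $v_a$ is the total flow on link $a$.

**Lemma 1** (bounded network effects). *$H$ is convex and differentiable on $\Delta$. There are constants $K$ and $M$ such that $h=\nabla H$ is $K$-Lipschitz and $|h_s|\le M$ on all of $\Delta$. Logit relocation with utilities $y$ and Wardrop routing produce the supply $x$ if and only if $\ln x_s+h_s(x)-y_s$ is independent of $s$.*

**Proof.** In Appendix A. ∎

Put $\kappa=\beta_2/\beta_2'$ and $\gamma=a_0(\beta_1+\kappa\beta_1')$. Call $c_s=\beta_{0,s}+\kappa\beta'_{0,s}$ the *attractiveness* of $s$. Define

$$g_s(u)=(1+\kappa)\ln u-\kappa\ln(D_s-u)+\gamma u^{-\theta},\qquad G_s(x)=g_s(x_s)+h_s(x)-c_s,$$

and let $\Phi(x)=H(x)+\sum_s\int_{D_s/2}^{x_s}g_s(u)\,du-c\cdot x$.

**Lemma 2** (equilibria as critical points). *The map $(\rho,x)\mapsto x$ is a bijection from the equilibria to the critical points of $\Phi$ in $X$. These are the points at which, for some $\lambda\in\mathbb R$,*

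$$G_s(x)=\lambda\qquad\forall s\in\mathcal S.\tag{5}$$

**Proof.** In Appendix A. ∎

Up to a common constant, $G_s$ is the utility that drivers require in order to supply $x$, less the utility they receive at the price that clears the rider side. The adjustment process

$$\dot x=-\nabla\Phi(x),\qquad\text{that is,}\qquad\dot x_s=\frac1n\sum_kG_k(x)-G_s(x),\tag{6}$$

moves drivers away from locations where this shortfall is above average. An equilibrium is *regular* if $\nabla\Phi$ has a nonsingular derivative there. Its *index*, $\operatorname{ind}x$, is the number of negative eigenvalues of that derivative, which is the number of unstable directions of (6). We call a regular equilibrium of index zero *stable*.

The function

$$ug_s'(u)=1+\frac{\kappa D_s}{D_s-u}-\theta\gamma u^{-\theta}\tag{7}$$

increases strictly from $-\infty$ to $+\infty$ on $(0,D_s)$. Hence $g_s$ decreases up to a *critical mass* $m_s$ and increases afterward. It tends to $+\infty$ at both ends. We call $s$ *thick* if $x_s>m_s$, and *thin* otherwise. For $L>g_s(m_s)$, let $x_s^-(L)<m_s<x_s^+(L)$ be the two solutions of $g_s=L$.

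### 4.2. Existence and the Minimum Number of Balancing Prices

Because both ends of $g_s$ point upward, the process (6) drains a location that is nearly empty as well as one that is nearly saturated. It therefore leaves the feasible region through some faces and enters through others. Define

$$N=\{x\in\Delta:x_s^-(L)\le x_s\le x_s^+(L)\ \forall s\},\qquad N^-=\{x\in N:x_s=x_s^-(L)\text{ for some }s\}.$$

Several locations can be nearly empty together exactly when the others can absorb the fleet. This is how the fleet game determines the topology of the exit set $N^-$.

**Lemma 3** (topology of the exit set). *For all sufficiently large $L$, uniformly for $c$ in a bounded set:*

1. *Every equilibrium lies in the relative interior of $N$.*
2. *If $x\in N$ and $x_s\in\{x_s^-(L),x_s^+(L)\}$, then $\dot x_s<0$ in (6).*
3. *The $k$-th rational Betti number of the pair $(N,N^-)$ is the number of swings for $n$ with $n-k$ members.*

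**Proof.** In Appendix A. ∎

**Theorem 1** (Banzhaf lower bound). *Fix the network and all parameters except $c$.*

1. *If no location is a dummy, an equilibrium exists for every $c$.*
2. *For Lebesgue-almost every $c$, the equilibria are finite in number, are regular, and have pairwise different price vectors. Moreover,*

$$\sum_{\text{equilibria }x}z^{\operatorname{ind}x}=\sum_{C\text{ a swing for }n}z^{\,n-|C|}+(1+z)P(z),\tag{8}$$

*where $P$ is a polynomial with nonnegative integer coefficients. In particular, the number of balancing price vectors is at least $\eta_n$ and has the parity of $\eta_n$.*

**Proof.** In Appendix A. ∎

The next theorem shows that the bound is attained, and that every other swing count is also a number of equilibria.

**Theorem 2** (one unattractive location). *Fix the network, all parameters except $c$, a location $j$ and a bound $b$. There is $\Lambda_0$ such that, whenever $c_j\le-\Lambda_0$ and $|c_s|\le b$ for $s\ne j$, there are exactly $\eta_j$ equilibria. The map*

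$$x\mapsto C=\{j\}\cup\{s:s\text{ is thick}\}$$

*is a bijection onto the swings for $j$. A regular equilibrium has index $n-|C|$.*

**Proof.** In Appendix A. ∎

**Corollary 1** (sharp guarantees). *On every network:*

1. *A balancing price vector exists for every $c$ if and only if no location is a dummy.*
2. *The essential minimum over $c$ of the number of balancing price vectors is $\min_j\eta_j$.*
3. *A stable equilibrium exists for almost every $c$ if and only if $Q>D(\mathcal S)-D_n$.*

**Proof.** In Appendix A. ∎

The guaranteed number can be very large. If all $D_s=D$, then

$$\eta_n=\binom{n-1}{\lceil Q/D\rceil-1}.\tag{9}$$

This is exponential in $n$ when the fleet is a fixed fraction of the traveler volume, and of order $2^n/\sqrt n$ when the fraction is one half. For general volumes, each coalition containing $n$ is a swing for $n$ on an interval of fleet sizes of length $D_n$. The average of $\eta_n$ over $Q\in(0,D(\mathcal S))$ is therefore $2^{n-1}D_n/D(\mathcal S)$.

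### 4.3. Fast Matching and Unserved Locations

If $a_0=0$, each $g_s$ increases from $-\infty$ to $+\infty$. Then $\Phi$ is strictly convex and has exactly one critical point. The situation is different for arbitrarily small $a_0>0$.

**Theorem 3** (fast matching). *Fix the network and all parameters except $a_0$. For all sufficiently small $a_0>0$ there are exactly $W$ equilibria. The map $x\mapsto C=\{s:s\text{ is thick}\}$ is a bijection onto the winning coalitions. A regular equilibrium has index $n-|C|$.*

**Proof.** In Appendix A. ∎

We finally allow locations to go unserved. An *equilibrium serving $U\subseteq\mathcal S$* is an equilibrium of the model in which drivers can choose only the locations in $U$. The other locations have zero flows and infinite waiting times. Such an equilibrium requires $D(U)>Q$, and its index is computed within $U$. A single location with $D_s>Q$ gives one equilibrium, of index zero; these are the trivial equilibria of Afifah and Guo (2020).

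**Corollary 2** (all service areas). *Suppose that no coalition has $D(C)=Q$. For almost every $c$, summing over the equilibria serving all possible sets $U$ gives*

$$\sum_xz^{\operatorname{ind}x}=\sum_{C\text{ minimal winning}}(1+z)^{\max C-|C|}+(1+z)P(z),\tag{10}$$

*where $P$ has nonnegative integer coefficients. On every network, $P=0$ for a set of $c$ of positive measure. In particular, the essential minimum of the number of stable equilibria is the number of minimal winning coalitions.*

**Proof.** In Appendix A. ∎

**Remarks:**

1. Multiplying all driver supplies, travel demands and road capacities by a factor $\mu$ is equivalent to replacing $a_0$ by $a_0\mu^{-\theta}$. Theorem 3 therefore also describes large markets with a fixed matching technology.

2. Theorems 2 and 3 realize $W,\eta_1,\dots,\eta_n$ as equilibrium counts. By the theorem of Chow (1961), these numbers determine the winning coalitions. The first sum on the right of (10) is also a known object. It is the Betti polynomial of the squarefree stable ideal generated by the winning coalitions (Aramova et al., 1998).

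3. A fixed-point index calculation gives only the value of (8) at $z=-1$, which can vanish. For $D=(600,300,300,300)$ and $Q=750$, the swings for location 4 are $\{1,4\}$ and $\{2,3,4\}$. Their signs cancel, yet an equilibrium always exists, and generically there are at least two.

## 5. Numerical Examples

### 5.1. Three-node Network

The three-node instance of Afifah and Guo (2020) has one origin with $Q=50$ and two locations with $D_s=300$. Its coefficients are $\beta_1=\beta_1'=1$ and $\beta_2=\beta_2'=0.6$. Thus $\kappa=1$, $\gamma=12.58$ and $m_s\approx1.03$.

The only swing for the second location is that location alone, so (8) forces an equilibrium of index one. At the flows $(33.1,16.9)$ that they report, both locations are thick and $\Phi$ is locally strongly convex. Since $G_1-G_2$ runs from $+\infty$ to $-\infty$ as $x_1$ runs from 0 to 50, such an equilibrium has another nontrivial equilibrium on each side of it.

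For an explicit illustration, take equal attractiveness and equal constant travel times. Condition (5) becomes $g_1(x_1)=g_1(50-x_1)$, and Table 1 lists three solutions. Very different service patterns are supported by similar prices.

*Table 1. Equilibria of the symmetric three-node network (rounded).*

| Flows | Waiting times | Prices relative to the first row | Index |
|---|---|---|---|
| (25, 25) | (3.8, 3.8) | (0, 0) | 0 |
| (49.963, 0.037) | (3.4, 10.7) | (−0.66, −0.50) | 1 |
| (0.037, 49.963) | (10.7, 3.4) | (−0.50, −0.66) | 1 |

Now change the volumes to $D=(300,30)$. Existence is guaranteed for $Q\le30$ and for $300<Q<330$. For $30<Q\le300$ the small location is a dummy, and no balancing prices exist if it is sufficiently unattractive. The guarantee is thus not monotone in the fleet size.

### 5.2. Sioux Falls Network

The Sioux Falls instance has 12 rider locations and 600 drivers. We take $D_s=300$, as in the three-node instance. The counts in Table 2 require no link data.

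*Table 2. Numbers of equilibria serving all 12 locations.*

| Traveler volumes | $Q$ | Minimum $\eta_{12}$ | Fast matching $W$ |
|---|---|---|---|
| all 300 | 600 | 11 | 4083 |
| all 300 | 601 | 55 | 4017 |
| all 300 | 1800 | 462 | 2510 |
| eleven of 300, one of 299 | 600 | 0 | 4072 |

One additional driver multiplies the guaranteed number by five. Removing one traveler creates a dummy and removes the guarantee altogether. With $Q=601$ and unserved locations allowed, Corollary 2 gives at least $\binom{12}{3}=220$ stable equilibria for almost every $c$.

## 6. Discussion

We have determined when balancing prices must exist under increasing returns in matching, and how few of them there can be. Both answers depend only on the fleet game. Network topology, congestion, price sensitivities and the strength of the increasing returns affect where the equilibria lie, but leave these guarantees unchanged.

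Most of the equilibria in Theorems 1–3 are unstable under (6). They nevertheless have zero imbalance, so an algorithm that stops when imbalance is small can accept any of them. A reported solution should be accompanied by its thin locations or its index.

The results rest on the model as formulated. The fleet is fixed, prices are unrestricted real numbers, and the fitted law (1) is applied at all positive flows. A cap on waiting time or a floor on prices could remove equilibria. We have not quantified the thresholds in Theorems 2 and 3, so the last column of Table 2 is not a claim about $a_0=6.29$. Two further questions are the maximum number of equilibria, and the minimum when each driver can reach only some locations. In the latter case the fleet game need not be a weighted game.

## Appendix A. Proofs

We write $A\asymp B$ when $A/B$ lies between two positive constants. Besides Brouwer's theorem, we use three standard facts.

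- **(F1)** A locally Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ sends null sets to null sets. The image of the set where it is nondifferentiable or has singular derivative is null. This follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992).
- **(F2)** A union of faces of a convex polytope is homotopy equivalent to the nerve of those faces (Björner, 1995).
- **(F3)** Let $(N,N^-)$ be a polyhedral index pair for a gradient flow with finitely many rest points in $N$, all interior. The Poincaré polynomials of their Conley indices sum to the Poincaré polynomial of $(N,N^-)$ plus $(1+z)P(z)$, where $P$ has nonnegative integer coefficients. The Conley index is constant along a continuous family of flows with a common isolating neighborhood. A hyperbolic linear flow with $k$ unstable directions has polynomial $z^k$ (Conley, 1978; Conley and Zehnder, 1984).

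**Proof (Lemma 1).** The objective of (4) is jointly convex in the flows and $x$, and the constraints are linear. Hence $H$ is convex, as is $V(x)=H(x)+\sum_sx_s\ln x_s$.

For given $y$, the flows satisfying logit relocation and Wardrop's principle are exactly the minimizers of

$$\beta_1\sum_a\int_0^{v_a}t_a(u)\,du+\sum_{r,s}q_{rs}(\ln q_{rs}-y_s)$$

subject to the origin totals and the fixed demands (Evans, 1976; Afifah and Guo, 2020, Lemma 1). A flow with supply $x$ is such a minimizer if and only if it attains (4) and $x$ minimizes $V(x)-y\cdot x$. The last assertion of the lemma therefore follows once $H$ is shown to be differentiable.

Fix $x\in\Delta$ and a flow attaining (4). Since $V$ has a subgradient $y$ at $x$, this flow has the form $q_{rs}=\zeta_re^{y_s-\beta_1t_{rs}}$ with $\zeta_r>0$. Total traffic is fixed, so $0\le t_{rs}\le\bar t$ for a constant $\bar t$ independent of $x$. The shares

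$$\pi_{rs}=\frac{q_{rs}}{x_s}=\frac{\zeta_re^{-\beta_1t_{rs}}}{\sum_{r'}\zeta_{r'}e^{-\beta_1t_{r's}}}$$

satisfy $\pi_{rs}\ge e^{-2\beta_1\bar t}\pi_{rk}$ for all $k$. Averaging over $k$ with weights $x_k/Q$ gives

$$\pi_{rs}\ge\pi_0:=e^{-2\beta_1\bar t}\min_rQ_r/Q>0.$$

For $x'\in\Delta$, set

$$\varepsilon_r=-\frac1Q\sum_s(x_s'-x_s)\pi_{rs},\qquad q'_{rs}=x'_s(\pi_{rs}+\varepsilon_r).$$

Then $\sum_sq'_{rs}=Q_r$. Also $\sum_rq'_{rs}=x'_s$, because $\sum_r\varepsilon_r=0$. There is $\delta>0$, independent of $x$, such that $\pi_{rs}+\varepsilon_r\ge\pi_0/2$ whenever $|x'-x|\le\delta$.

Route $q'$ with the path proportions of $q$, and leave the other traffic unchanged. This flow is feasible for $x'$. Its link flows are quadratic polynomials in $x'$ with uniformly bounded coefficients, and its entropy term is $\sum_{r,s}x'_s(\pi_{rs}+\varepsilon_r)\ln(\pi_{rs}+\varepsilon_r)$. Its cost thus has uniformly bounded second derivatives in $x'$, and equals $H(x)$ at $x'=x$. So there are a vector $h(x)\in E$ and a constant $K$, the latter independent of $x$, with

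$$H(x')\le H(x)+h(x)\cdot(x'-x)+\tfrac K2|x'-x|^2\qquad(|x'-x|\le\delta).$$

A convex function with this upper bound is differentiable at $x$, with gradient $h(x)$. Adding the bound to its counterpart at $x'$, and using convexity, gives

$$0\le(h(x')-h(x))\cdot(x'-x)\le K|x'-x|^2$$

for nearby points. The Hessians of the mollifications of $H$ therefore have eigenvalues in $[0,K]$. As $\Delta$ is convex and bounded, $h$ is $K$-Lipschitz and bounded. ∎

**Proof (Lemma 2).** At balance, both waiting times at $s$ equal $a_0x_s^{-\theta}$. Equation (3) holds if and only if $x_s<D_s$ and

$$\beta'_2\rho_s=\beta'_{0,s}-p_s(x_s),\qquad p_s(u):=\ln\frac u{D_s-u}+\beta_1'a_0u^{-\theta}.\tag{A.1}$$

Thus $x$ determines $\rho$. Substitution into (2) gives $y_s=c_s+\ln x_s-g_s(x_s)$. By Lemma 1, drivers supply $x$ if and only if (5) holds. ∎

**Proof (Lemma 3).** As $L\to\infty$,

$$x_s^-(L)\asymp L^{-1/\theta},\qquad D_s-x_s^+(L)\asymp e^{-L/\kappa}.\tag{A.2}$$

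We claim that for large $L$, every coalition $C$, and all levels $L_s\in[L/2,2L]$,

$$\sum_{s\in C}x_s^+(L_s)+\sum_{s\notin C}x_s^-(L_s)\quad\begin{cases}>Q&\text{if $C$ is winning,}\\<Q&\text{if $C$ is losing.}\end{cases}\tag{A.3}$$

The sum tends to $D(C)$, which settles the case $D(C)\ne Q$. If $D(C)=Q$, then $C\neq\mathcal S$, and the polynomial terms in (A.2) outweigh the exponential ones.

Let $x\in X$ have $\max_kg_k(x_k)=g_s(x_s)=L$, with $L$ large. Since $\sum_kx_k=Q$, (A.3) shows that $g_k(x_k)<L/2$ for some $k$. Hence

$$G_s(x)-\frac1n\sum_kG_k(x)\ge\frac L{2n}-2M-2\max_k|c_k|>0.$$

This holds for every sufficiently large $L$, which proves parts 1 and 2.

For part 3, cover $N^-$ by the faces $\{x\in N:x_s=x_s^-(L)\}$. For large $L$ we have $\sum_sx_s^-(L)<Q$. The faces indexed by $B$ then have a common point if and only if

$$\sum_{s\in B}x_s^-(L)+\sum_{s\notin B}x_s^+(L)\ge Q.$$

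By (A.3), their nerve is

$$\mathcal K=\{B:\mathcal S\setminus B\text{ is winning}\}=\{B:D(B)\le D(\mathcal S)-Q\}.$$

The polytope $N$ is nonempty and convex. By (F2), the $k$-th homology of $(N,N^-)$ is the reduced homology of $\mathcal K$ in degree $k-1$. This includes the case $N^-=\emptyset$, with the empty face placed in degree $-1$.

We compute this homology as in Pakianathan and Winfree (2011). The subcomplex $\mathcal K'=\{B:B\cup\{n\}\in\mathcal K\}$ is a cone or has no faces at all, so its augmented chain complex is exact. The faces in $\mathcal K\setminus\mathcal K'$ are precisely the complements of the swings for $n$. If $B$ is such a face and $s\in B$, then $D_n\le D_s$ implies $B\setminus\{s\}\in\mathcal K'$. The quotient chain complex therefore has zero differential. Its dimension in degree $k-1$ is the number of swings for $n$ with $n-k$ members. ∎

**Proof (Theorem 1).** Write $\nabla\Phi=F-\bar c$, where $\bar c$ is the projection of $c$ onto $E$. The map $F:X\to E$ is locally Lipschitz and does not depend on $c$.

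*Step 1: regularity.* By (F1), for almost every $c$ all solutions of $F(x)=\bar c$ are regular, and hence isolated. They form a compact set by Lemma 3, so there are finitely many.

*Step 2: distinct prices.* The function $up_s'(u)$ has positive derivative and runs from $-\infty$ to $+\infty$. So $p_s$ has a single critical point, a nondegenerate minimum, and it tends to $+\infty$ at both ends of $(0,D_s)$. The signed square root of $p_s-\min p_s$ is then an analytic diffeomorphism onto $\mathbb R$. Consequently, the involution $\sigma_s$ that exchanges points with equal values of $p_s$ is analytic, and $\sigma_s'<0$.

Near $0$ we have $|p_s'|\asymp p_s^{1+1/\theta}$, and near $D_s$ we have $p_s'\asymp e^{p_s}$. Thus $\sigma_s'(u)=p_s'(u)/p_s'(\sigma_s(u))$ tends to $0$ as $u\to0$, and to $-\infty$ as $u\to D_s$.

Suppose that different equilibria $x,x'$ have the same prices, and let $T=\{s:x_s\ne x_s'\}$. By (A.1) and $\sum_sx_s=\sum_sx_s'$, the point $x$ is a zero of

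$$\psi_T(x)=\sum_{s\in T}(\sigma_s(x_s)-x_s).$$

For nonempty $T$, this analytic function does not vanish identically on $X$. If it did, its $n$ partial derivatives would coincide on $X$. This forces $T=\mathcal S$ and makes $\sigma_s'(x_s)$ independent of $s$. On approaching a boundary point of $X$, the limits above would then force all coordinates to tend to $0$, or all to tend to $D_s$. Both are impossible, since $0<Q<D(\mathcal S)$.

As $X$ is connected, each $\psi_T$ has a null zero set. By (F1), almost every $\bar c$ avoids the images of these sets under $F$.

*Step 3: the count.* Take $c$ as in Steps 1 and 2, and $L$ as in Lemma 3. Cutting off the vector field outside a neighborhood of $N$ gives a complete flow. By part 2 of Lemma 3, a point of $N^-$ leaves $N$ immediately in forward time. Any other boundary point leaves $N$ immediately in backward time, and enters the interior in forward time. So $N$ is an isolating block with closed exit set $N^-$, and $(N,N^-)$ is an index pair.

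At an equilibrium $x$, the derivative $J$ of the gradient $\nabla\Phi$ is symmetric and nonsingular. Interpolate linearly between $\Phi$ and its quadratic Taylor polynomial at $x$. All the interpolants have gradient $J(x'-x)+o(|x'-x|)$, uniformly, so $x$ is their only critical point in a small closed ball. A full gradient orbit in that ball tends to $x$ in both time directions, and is therefore constant. The ball is thus a common isolating neighborhood, and the Conley index of $x$ has polynomial $z^{\operatorname{ind}x}$. Now (F3) and part 3 of Lemma 3 give (8). Setting $z=1$ gives the bound and the parity.

*Step 4: existence for every $c$.* Let $\eta_n>0$, and approximate $c$ by vectors for which (8) holds. Each has an equilibrium, and by Lemma 3 these lie in one compact subset of $X$. Any limit point satisfies (5) for $c$. ∎

The next two proofs label an equilibrium by the branch of $g_s$ on which each coordinate lies, a device familiar from weakly coupled bistable systems (MacKay and Sepulchre, 1995). Both use the following comparison.

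Let $x,x'$ be equilibria with multipliers $\lambda,\lambda'$, and let $d=x-x'\in E$. By the mean value theorem,

$$k_sd_s+h_s(x)-h_s(x')=\lambda-\lambda',$$

where $k_s$ is a value of $g_s'$ between $x_s$ and $x_s'$. Subtracting two of these equations gives

$$|k_sd_s|\le(|k_j|+2K)|d|\qquad\forall s,j.\tag{A.4}$$

Multiplying by $d_s$, summing, and using the convexity of $H$ gives

$$\sum_sk_sd_s^2\le0.\tag{A.5}$$

At a regular equilibrium, the Hessian form of $\Phi$ on $E$ is

$$\sum_sg_s'(x_s)d_s^2+\Gamma(d),\qquad0\le\Gamma(d)\le K|d|^2.\tag{A.6}$$

**Proof (Theorem 2).** Let $c_j=-\Lambda$ with $\Lambda\to\infty$. All estimates are uniform for $|c_s|\le b$, $s\ne j$.

*Every equilibrium gives a swing.* The function $g_j$ is bounded below, so

$$\lambda=\Lambda+g_j(x_j)+h_j(x)\ge\Lambda-O(1).$$

For $s\ne j$ we have $g_s(x_s)=\lambda+O(1)$. With $C$ as in the theorem, the fleet constraint reads

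$$D_j-x_j=D(C)-Q+\sum_{s\notin C}x_s-\sum_{s\in C\setminus\{j\}}(D_s-x_s).\tag{A.7}$$

By (A.2), the terms of the first sum are $\asymp\lambda^{-1/\theta}$, and those of the second are $\asymp e^{-\lambda/\kappa}$. As the left side is positive, $C$ is winning for large $\Lambda$.

If $C\setminus\{j\}$ were winning, (A.7) would give $x_j=O(e^{-\lambda/\kappa})$. But $g_j(x_j)\le\lambda$, so $x_j\ge x_j^-(\lambda)\asymp\lambda^{-1/\theta}$. Hence $C$ is a swing for $j$.

For a swing, (A.7) shows that $x_j\to Q-D(C\setminus\{j\})>0$. It also shows that $D_j-x_j$ is at least a positive multiple of $\lambda^{-1/\theta}$; if $D(C)=Q$, this uses $C\ne\mathcal S$. Therefore

$$g_j(x_j)=O(\ln\lambda),\qquad g_j'(x_j)=O(\lambda^{1/\theta}).\tag{A.8}$$

In particular, $\lambda/\Lambda\to1$.

*Every swing gives an equilibrium.* Fix a swing $C$ for $j$. For $(\lambda,w)\in[\Lambda/2,2\Lambda]\times[-M,M]^n$ and $s\ne j$, put $x_s=x_s^\pm(\lambda+c_s-w_s)$, with the plus sign exactly when $s\in C$. Put $x_j=Q-\sum_{s\ne j}x_s$.

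The identity (A.7) and the estimates for a swing apply to this point. So $x\in X$ and (A.8) holds. For large $\Lambda$, the continuous map

$$(\lambda,w)\mapsto\big(\Lambda+g_j(x_j)+h_j(x),\ h(x)\big)$$

sends the box into itself. A fixed point satisfies (5) and has label $C$.

*Uniqueness and index.* Let two equilibria have the same label. For $s\ne j$, their coordinates lie on the same branch of $g_s$, at levels asymptotic to $\Lambda$. By (7) and (A.2), $|k_s|$ is at least a positive multiple of $\Lambda^{1+1/\theta}$. The bounds on $x_j$ that gave (A.8) hold between the two points, so $|k_j|=O(\Lambda^{1/\theta})$.

By (A.4), $|d_s|=O(|d|/\Lambda)$ for $s\ne j$. The same holds for $d_j=-\sum_{s\ne j}d_s$. Thus $d=0$ for large $\Lambda$.

The same estimates make (A.6) positive definite on the vectors of $E$ supported in $C$. They make it negative definite on those supported in $(\mathcal S\setminus C)\cup\{j\}$. These subspaces have dimensions $|C|-1$ and $n-|C|$, so the index is $n-|C|$. ∎

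**Proof (Corollary 1).** Apply Theorem 2 with $j=n$. It gives a nonempty open set of $c$ with exactly $\eta_n$ equilibria. Together with Theorem 1, this proves parts 1 and 2.

The inequality in part 3 says that $\mathcal S$ is a swing for $n$. If it holds, the constant term of (8) is positive. If it fails, every regular equilibrium for $c$ in that open set has positive index. ∎

**Proof (Theorem 3).** Let $a_0\to0$, so that $\gamma\to0$. Constants below do not depend on $\gamma$. Write $g_s(u)=g_s^0(u)+\gamma u^{-\theta}$, where $g_s^0$ is an increasing bijection from $(0,D_s)$ to $\mathbb R$. By (7), $m_s\to0$. Also $g_s(m_s)\to-\infty$, and $x_s^+(L)\to(g_s^0)^{-1}(L)$ for each fixed $L$.

*Every equilibrium gives a winning coalition.* Its set $C$ of thick locations satisfies $Q\le D(C)+\sum_sm_s$. So $C$ is winning for small $\gamma$.

*Every winning coalition gives an equilibrium.* Choose $\lambda_-$ with $(g_s^0)^{-1}(\lambda_-+c_s+M)<Q/n$ for all $s$. Fix a winning $C$. For small $\gamma$, the numbers

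$$\xi_s=x_s^\pm(\lambda+c_s-w_s),$$

with the plus sign exactly when $s\in C$, are defined for all $\lambda\ge\lambda_-$ and $w\in[-M,M]^n$. Let $\Sigma=\sum_s\xi_s$. At $\lambda=\lambda_-$ we have $\Sigma<Q$ for all $w$. By (A.3), there is $\lambda_+>\lambda_-$, depending on $\gamma$, at which $\Sigma>Q$ for all $w$.

Map $[\lambda_-,\lambda_+]\times[-M,M]^n$ to itself by sending $\lambda$ to the point of $[\lambda_-,\lambda_+]$ nearest to $\lambda+Q-\Sigma$, and $w$ to $h(Q\xi/\Sigma)$. At a fixed point, $\Sigma<Q$ would force $\lambda=\lambda_+$, and $\Sigma>Q$ would force $\lambda=\lambda_-$. Both are contradictions. So $\Sigma=Q$, and $\xi$ is an equilibrium with thick set $C$.

*Uniqueness and index.* Consider an equilibrium with thick set $C$. Some coordinate is at least $Q/n$, so $\lambda$ is bounded below, and hence so is every $g_s(x_s)$. The thick coordinates are therefore bounded away from zero. Put $\omega=e^{\lambda/\kappa}$, which is also bounded away from zero. The formula for $g_s$ and (7) give

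$$D_s-x_s\asymp\omega^{-1},\qquad g_s'(x_s)\asymp\omega\qquad(s\in C).$$

Summing the first relation over $C$ yields

$$\omega^{-1}\asymp D(C)-Q+\sum_{s\notin C}x_s.\tag{A.9}$$

In particular, $x_s=O(1/\omega)$ for $s\notin C$. For these locations we also have

$$\gamma x_s^{-\theta}=g_s(x_s)-g_s^0(x_s)\ge-O(1)-g_s^0(m_s)\to\infty.$$

By (7), $x_sg_s'(x_s)\to-\infty$, uniformly over the equilibria.

Let $x'$ be another equilibrium with thick set $C$. For $s\notin C$, monotonicity of (7) shows that $ug_s'(u)\to-\infty$ throughout the interval between $x_s$ and $x_s'$. Hence

$$|\ln x_s-\ln x_s'|=o(1)\,(|\lambda-\lambda'|+1).$$

Taking logarithms in (A.9), and using $D(C)\ge Q$, gives $|\lambda-\lambda'|/\kappa\le o(1)|\lambda-\lambda'|+O(1)$. So $\lambda-\lambda'=O(1)$. It follows that

$$k_s\asymp\omega\quad(s\in C),\qquad k_s/\omega\to-\infty\quad(s\notin C).$$

Apply (A.4) with any $j\in C$. For $s\notin C$ it gives $|k_sd_s|=O(\omega|d|)$. Thus $|d_s|=o(1)|d|$ and $|k_s|d_s^2=o(1)\,\omega|d|^2$. Now (A.5) gives, for a constant $\alpha>0$,

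$$0\ge\sum_sk_sd_s^2\ge(\alpha-o(1))\,\omega|d|^2.$$

Hence $d=0$ for small $\gamma$.

Finally, fix $j\in C$. The same derivative estimates make (A.6) positive definite on the vectors of $E$ supported in $C$, and negative definite on those supported in $(\mathcal S\setminus C)\cup\{j\}$. The index is therefore $n-|C|$. ∎

**Proof (Corollary 2).** Apply (8) to each winning set $U$; for $|U|=1$ it holds trivially with $P=0$. The location $\max U$ has the least volume in $U$. Its swings within $U$ are therefore exactly the minimal winning coalitions $C\subseteq U$ with $\max C=\max U$.

A given minimal winning $C$ thus contributes $z^{|U|-|C|}$ for each $U$ with $C\subseteq U\subseteq\{1,\dots,\max C\}$. These terms sum to $(1+z)^{\max C-|C|}$, which proves (10).

For sharpness, choose open unit intervals $I_1,\dots,I_n$ in succession. Place $I_j$ so far to the left that Theorem 2 applies, with unattractive location $j$, to every winning $U$ with $\max U=j$ and $|U|\ge2$, whenever $c_s\in I_s$ for all $s\le j$. This is possible because there are finitely many such $U$ and the earlier intervals are bounded. For almost every $c\in I_1\times\dots\times I_n$, the remainder in (8) then vanishes for each $U$, so $P=0$ in (10). Setting $z=0$ gives the statement on stable equilibria. ∎
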